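\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Het}{\mathrm{Het}}
\newcommand{\Imp}{\mathrm{Imp}}

\title{Confounders No Tree Can See: Blind Spots and False Alarms of Bias Criteria in Causal Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interpretable causal forest of Ihlo and Behr measures how much bias each split removes, and uses these measurements to name confounders. We ask whether its bias statistics always respond to confounders, and whether they respond only to confounders. We answer both questions at the population level, for independent features.

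First, we classify all confounded models with continuous features in which the difference in means is exactly unbiased in every possible node. No smoothness is assumed. There are precisely three families: the propensity depends on one feature, or is affine, or follows an inverse-square law in a product of shifted features. In each case the outcome functions are explicit.

Second, we find a sharp overlap threshold for false alarms. Suppose the treatment effect is constant or the propensity is additive. If the propensity stays at least $(3-\sqrt3)/6\approx0.2113$ away from zero and one, only confounders can have positive bias importance, in any tree. Under any weaker overlap bound, the greedy algorithm can give all the credit to an instrument and a negative score to the only confounder. A reweighted validation statistic has neither defect.
\end{abstract}

\emph{Keywords:} causal forests, confounding, collapsibility, bias amplification, feature importance

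\section{Introduction}
In an observational study, one wants to know which features make a naive comparison of treated and control units misleading. Decision trees offer a direct way to find out. A causal tree \citep{athey2016,wager2018} computes a difference in means in every node. If the estimate in a parent disagrees with the average of the estimates in its children, the split has changed the bias.

\citet{ihlo2026} build their interpretable causal tree (IntCT) and forest on this observation. A \emph{bias criterion} takes part in choosing the splits. A \emph{bias validation criterion} then records the decrease in squared bias at each split, and its sum over the splits on a feature is that feature's \emph{bias importance}. In their application, the feature with the largest score is reported as the main confounder. Their theory concerns the splitting criteria in a univariate change point model.

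Reading the scores in this way presupposes two things: confounding should leave a trace in some node, and only confounders should be credited with removing bias. We determine when each holds.

The first looks automatic. Bias may cancel by accident in one node, but cancellation in all nodes is a heavily overdetermined condition. Nevertheless it has solutions, and our main result lists all of them. The second looks like the familiar rule that adjusting for an instrument amplifies bias. We show that its validity is decided by a universal constant.

\subsection{Previous Work on Collapsibility and Bias Amplification}
Agreement between crude and adjusted estimates is known as collapsibility; \citet{greenland1999} review how it differs from the absence of confounding. The closest precursor of our first question is the uniform nonconfounding of \citet{geng2001}, see also \citet{geng2002}. They require that no bias appear however the levels of a discrete covariate are pooled, and relate this to the classical criteria that a confounder be associated with both treatment and outcome. Trees pool only into boxes, and they target the average effect over all units in a box. In this setting the classical criteria have exceptions, which to our knowledge have not been described. \citet{clivio2026} study single representations of the features that leave no bias on average, whereas we require zero bias in all boxes at once.

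Bias amplification by instruments was proved for linear models by \citet{pearl2010} and \citet{wooldridge2016}. \citet{ding2017} extend it to nonlinear models under monotonicity assumptions and show that it can fail in general. Their results concern the bias of an estimator averaged over strata. Bias importance involves the mean squared bias of the strata. For this quantity we obtain sharp results without linearity or monotonicity.

Among recent methods, \citet{brockschmidt2026} build Shapley attributions from residual confounding bias, and \citet{yi2026} score splits by a product of imbalance and outcome contrast in order to learn balancing weights. The covariance formula~\eqref{eq:b} below is standard and also appears in the latter work.

\subsection{An Invisible Confounder: an Illustrative Example}
Let $X$ be uniform on $[0,1]$, with propensity $p(x)=1/4$ for $x\le1/2$ and $p(x)=3/4$ otherwise. Let the mean outcomes under treatment and control be
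\[
m_1(x)=96\int_0^xp(t)\,dt,\qquad m_0(x)=-96\int_0^x(1-p(t))\,dt .
\]
The feature affects the treatment and both outcomes. As Table~\ref{tab:example} shows, the observed mean of each arm is biased. But the two biases are equal, and this is true on every interval. All population node estimates are therefore those of a randomized trial.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrr}
\toprule
&\multicolumn{2}{c}{Treatment}&\multicolumn{2}{c}{Control}&\multicolumn{2}{c}{Difference}\\
Node&observed&true&observed&true&observed&true\\
\midrule
$[0,1]$&24&18&$-24$&$-30$&48&48\\
$[0,3/4]$&15&11&$-21$&$-25$&36&36\\
$[1/4,3/4]$&18&15&$-30$&$-33$&48&48\\
\bottomrule
\end{tabular}
\caption{Observed arm means and true potential outcome means in three nodes.}\label{tab:example}
\end{table}

With one feature, the same construction works for every propensity. Once the propensity depends on two or more features, only two parametric forms allow such a cancellation. Examples are
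\[
p(x)=\frac{1+x_1+x_2}{4}\qquad\text{and}\qquad p(x)=\frac14+\frac{1}{2(1+x_1)^2(1+x_2)^2}.
\]

\subsection{Outline of Paper}
Section~\ref{sec:prelim} defines the population statistics. Section~\ref{sec:blind} classifies the blind spots. Section~\ref{sec:false} treats false alarms and gives the modified statistic. Section~\ref{sec:discussion} discusses the scope of the results. Proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Model and Assumptions}
We observe features $X$, a binary treatment $T$, and the potential outcome $Y$ that corresponds to $T$. Write
\[
p(x)=\operatorname{P}(T=1\mid X=x),\qquad m_a(x)=\E[Y^{T=a}\mid X=x],\qquad \tau=m_1-m_0 .
\]
We work in the setting of \citet{ihlo2026}:
\begin{enumerate}
\item[A1] $X$ is uniform on $[0,1]^d$.
\item[A2] The potential outcomes are bounded, and independent of $T$ given $X$.
\item[A3] $\epsilon\le p\le1-\epsilon$ for some $\epsilon\in(0,1/2)$.
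\end{enumerate}
Assumption A1 covers independent continuous features on their quantile scales. Independent discrete features correspond to functions that are constant on the cells of a grid, with thresholds restricted to that grid.

The functions $p,m_0,m_1$ need only be measurable, and identities between them hold almost everywhere. A function \emph{depends on} $x_j$ if it is not almost everywhere equal to a function of the other features. Suppose $p$ depends on $x_j$. We call $x_j$ a \emph{confounder} if $m_0$ or $m_1$ also depends on it, and an \emph{instrument} otherwise.

\subsection{Bias Criteria and Bias Importance}
A \emph{box} $R\subseteq[0,1]^d$ is a product of intervals of positive length. Let $|R|$ be its volume, and let $\E_R$ and $\Cov_R$ denote moments given $X\in R$. Put
\[
p_R=\E_Rp,\qquad c_a(R)=\Cov_R(p,m_a),\qquad v(\pi)=\pi(1-\pi).
\]
The population difference in means is
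\[
\theta(R)=\frac{\E_R[pm_1]}{p_R}-\frac{\E_R[(1-p)m_0]}{1-p_R}.
\]
Its bias $b(R)=\theta(R)-\E_R\tau$ satisfies
\begin{equation}\label{eq:b}
b(R)=\frac{c_1(R)}{p_R}+\frac{c_0(R)}{1-p_R}
=\frac{\Cov_R(p,m_1)-p_R\Cov_R(p,\tau)}{v(p_R)} .
\end{equation}
A split cuts $R$ along one feature into boxes $R_1,R_2$, with weights $w_i=|R_i|/|R|$. The population forms of the three statistics of \citet{ihlo2026} are
\begin{align*}
\Het&=|R|\,w_1w_2\bigl(\theta(R_1)-\theta(R_2)\bigr)^2,\\
\Bias&=|R|\bigl(\theta(R)-w_1\theta(R_1)-w_2\theta(R_2)\bigr)^2,\\
\Bias^v&=|R|\bigl(b(R)^2-w_1b(R_1)^2-w_2b(R_2)^2\bigr).
\end{align*}
IntCT chooses the split that maximizes the sample version of $\max(\Het,\Bias)$. On a validation sample, it estimates $b(R)$ by the difference in means in $R$ minus the average final prediction in $R$. For a fixed split, its validation criterion thus converges to $\Bias^v$ whenever the mean absolute error of the final predictions tends to zero.

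The bias importance $\Imp_j$ is the sum of $\Bias^v$ over the splits on $x_j$, averaged over trees in a forest. In a single tree the sum over all features telescopes:
\begin{equation}\label{eq:telescope}
\sum_j\Imp_j=b([0,1]^d)^2-\sum_{\text{leaves }R}|R|\,b(R)^2 .
\end{equation}
The \emph{normalized} scores are the importances divided by the sum of the positive ones.

\section{Classification of Invisible Confounding}\label{sec:blind}
Call a model \emph{nodewise unbiased} if $b(R)=0$ for every box $R$. These are exactly the models in which the bias statistics are silent.

\begin{lemma}\label{lem:equiv}
The following are equivalent: the model is nodewise unbiased; $\Bias=0$ for every split of every box; $\Bias^v=0$ for every split of every box.
\end{lemma}

A model without confounders is nodewise unbiased, because $c_0=c_1=0$ by independence. Our main theorem lists all other cases.

\begin{theorem}\label{thm:class}
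Assume A1--A3, and suppose that there is a confounder. Let $J$ be the set of features on which $p$ depends. The model is nodewise unbiased if and only if
\begin{equation}\label{eq:form}
m_1=a_1+\lambda g,\qquad m_0=a_0+\lambda(g-h),
\end{equation}
where $a_0,a_1,\lambda$ are bounded functions of the features outside $J$, and $p,h,g$ are of one of the following types.
\begin{enumerate}
\item[I.] \textbf{(One feature)} $J=\{j\}$, the propensity is arbitrary, and
\[
h=x_j,\qquad g=\int_0^{x_j}p(t)\,dt .
\]
\item[II.] \textbf{(Affine propensity)} $|J|\ge2$, the propensity is affine, and
\[
h=p,\qquad g=p^2/2 .
\]
\item[III.] \textbf{(Inverse-square propensity)} $|J|\ge2$ and, for constants $z_j\notin[0,1]$, $\alpha$, and $\beta\ne0$,
\[
h=\prod_{j\in J}(x_j-z_j),\qquad p=\alpha+\frac{\beta}{h^2},\qquad g=\alpha h-\frac{\beta}{h}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:class} for the proof. In all three types $\nabla g=p\nabla h$. Thus, for $j\in J$,
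\[
\partial_jm_1=p\,\partial_j\tau,\qquad \partial_jm_0=-(1-p)\,\partial_j\tau .
\]
An invisible confounder moves the two potential outcomes in opposite directions, at rates whose ratio is the odds of treatment.

The theorem gives conditions for visibility that need no genericity assumption.

\begin{corollary}\label{cor:visible}
Assume A1--A3, and suppose that there is a confounder. Some split of some box has $\Bias>0$ if any one of the following holds:
\begin{enumerate}
\item $\tau$ takes finitely many values;
\item $p$ depends on a feature on which $\tau$ does not;
\item $p$ is a logistic or probit function of an affine index with at least two nonzero slopes.
\end{enumerate}
\end{corollary}

Indeed, \eqref{eq:form} gives $\tau=a_1-a_0+\lambda h$, with $\lambda\not\equiv0$ because there is a confounder. This is incompatible with the first two conditions. Propensities of types II and III are rational functions, which excludes the third.

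\begin{remark}
\citet{ihlo2026} write a change point model as a sum of a constant-effect component and a component that is unbiased in a given node. If both $p$ and $\tau$ jump, Corollary~\ref{cor:visible} shows that no choice of the second component is unbiased in all nodes at once.
\end{remark}

\section{A Sharp Threshold for False Alarms}\label{sec:false}
We now ask whether a feature that is not a confounder can earn positive bias importance. Call a model \emph{separated} if $p$ and $\tau$ depend on disjoint sets of features. This includes all constant-effect models and the four synthetic models of \citet{ihlo2026}. The results of this section are proved in Appendix~\ref{app:false}.

\subsection{A Single Split}
\begin{theorem}\label{thm:split}
Assume A1--A3 and consider a split of a box $R$ along $x_j$.
\begin{enumerate}
\item If $p$ does not depend on $x_j$, then $\Bias^v\le0$.
\item If $x_j$ is an instrument and the model is separated, then
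\[
w_1b(R_1)^2+w_2b(R_2)^2\ \ge\ \rho(p_R)\,b(R)^2,
\]
where
\[
\rho(\pi)=\begin{cases}
\frac{27}{4}\pi(1-\pi)^2,&\pi<1/3,\\
1,&1/3\le\pi\le2/3,\\
\frac{27}{4}\pi^2(1-\pi),&\pi>2/3.
\end{cases}
\]
For each $\pi$, this is the largest constant that is valid for all $\epsilon>0$.
\end{enumerate}
\end{theorem}

Thus, in a separated model, an instrument cannot reduce the mean squared bias of a node in which between one third and two thirds of the units are treated. This holds however the instrument interacts with the confounders in the propensity. Outside that range, $\rho<1$ and a reduction is possible.

\subsection{Whole Trees}
The treated fraction changes from node to node, so for whole trees the natural parameter is the overlap. Define
\[
\epsilon^*=\frac{3-\sqrt3}{6}\approx0.2113,\qquad\text{so that}\qquad v(\epsilon^*)=\frac16 .
\]
In parts 2 and 3 below, there are two discrete features, a confounder $x_1$ and an instrument $x_2$. IntCT examines both at every node and is grown until every leaf is one cell. Limits are in probability, as the training and validation sample sizes tend to infinity.

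\begin{theorem}\label{thm:threshold}
Assume A1--A3.
\begin{enumerate}
\item Let $\epsilon\ge\epsilon^*$, and suppose that the model is separated or that $p(x)=\sum_jp_j(x_j)$ is additive. Then $\Imp_j\le0$ for every feature that is not a confounder, in every tree and every forest.
\item Let $\epsilon<\epsilon^*$. There is a model with $\tau=0$, and also a model with additive $p$, for which the normalized bias scores of IntCT converge to $1$ for the instrument and $-1$ for the confounder.
\item Without the structural assumption of part 1, no overlap suffices. For every $\epsilon<1/2$ there is a model for which these scores converge to $1$ for the instrument and $0$ for the confounder.
\end{enumerate}
\end{theorem}

In the counterexamples the final predictions are consistent, so the false alarms persist with unlimited data.

\subsection{A Reweighted Validation Criterion}
Both defects can be removed using quantities that IntCT already has. Average the final predictions separately over the treated and the control validation samples in a node. If these number $n_1$ and $n_0$, weight the node by $n_1n_0/(n_1+n_0)$ in place of $n_1+n_0$. At the population level, this replaces $|R|\,b(R)^2$ by
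\[
\Phi(R)=|R|\,v(p_R)\sum_{a=0}^1\bigl(\theta(R)-\E[\tau(X)\mid X\in R,\,T=a]\bigr)^2 .
\]
Give a split the score $\Phi(R)-\Phi(R_1)-\Phi(R_2)$.

\begin{proposition}\label{prop:repair}
Under A1--A3 alone, some split of some box has a positive score if and only if there is a confounder. Every split with a positive score is along a confounder.
\end{proposition}

\section{Discussion}\label{sec:discussion}
\subsection{Summary}
Confounding escapes the bias criteria in every node only in the three families of Theorem~\ref{thm:class}, which require exact relations between the propensity and the outcomes. False alarms are the more practical concern. In separated models and under additive propensities, a positive bias importance certifies a confounder when the propensity lies in $[\epsilon^*,1-\epsilon^*]$, and the constant $\epsilon^*$ cannot be lowered.

\subsection{Limitations and Future Work}
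All results use independence of the features, and we give no finite-sample error bounds. The classification also uses a continuum of thresholds. With two binary features, for example, nodewise unbiasedness imposes only five linear conditions on eight outcome means, so there are further exceptions.

Theorem~\ref{thm:class} and Proposition~\ref{prop:repair} decide whether a revealing node exists. They do not say that a greedy tree reaches it, or that each individual confounder earns a positive score. It remains open to classify the features whose bias criterion always vanishes while that of other features does not.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:equiv}}
Since $\E_R\tau=\sum_iw_i\E_{R_i}\tau$, we may replace $\theta$ by $b$ in the definition of $\Bias$. Hence $b\equiv0$ makes both criteria vanish.

Conversely, let $\mathcal P_n$ be the partition of a box $R$ obtained by halving every side $n$ times. By martingale convergence, the bias of the cell containing $x$ tends to zero for almost every $x$. The biases are bounded, so
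\begin{equation}\label{eq:fine}
\sum_{C\in\mathcal P_n}|C|\,b(C)^k\to0,\qquad k=1,2.
\end{equation}
If $\Bias$ always vanishes, the sum for $k=1$ equals $|R|\,b(R)$ for all $n$. If $\Bias^v$ always vanishes, the sum for $k=2$ equals $|R|\,b(R)^2$. In both cases $b(R)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:class}}\label{app:class}

\subsubsection*{Reduction and sufficiency}
Let $R_J$ be a box in the features of $J$, and $K$ a box in the others. By~\eqref{eq:b}, $b(R_J\times K)$ is the average over $K$ of the bias on $R_J$ in the model with the other features held fixed. Considering boxes with rational endpoints and using continuity, we see that the model is nodewise unbiased if and only if almost all these slices are.

The three types are mutually exclusive, and in each of them $p$ determines $h$ and $g$. As $h$ is nonconstant, the coefficients in~\eqref{eq:form} are bounded linear functionals of the slice. It therefore suffices to take $J=\{1,\dots,d\}$ and prove the following statement: the model is nodewise unbiased if and only if $m_0,m_1$ are constant or have the form~\eqref{eq:form} with constant coefficients.

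For sufficiency, linearity lets us take $m_1=g$ and $\tau=h$.

In type I, put $Q(x)=x-g(x)$, so that $g'=p$, $Q'=1-p$ and $m_0=-Q$. On $[s,t]$, the observed arm means are $(g(s)+g(t))/2$ and $-(Q(s)+Q(t))/2$. Their difference is $(s+t)/2$, the mean of $\tau$.

In type II, the last numerator in~\eqref{eq:b} is $\frac12\E_R(p-p_R)^3$. It vanishes because a box is centrally symmetric.

In type III, the terms containing $\alpha$ cancel, and the numerator is
\[
-\beta^2\Cov_R(h^{-2},h^{-1})-\beta^2\,\E_R[h^{-2}]\Cov_R(h^{-2},h)
=\beta^2\bigl((\E_Rh^{-2})^2\,\E_Rh-\E_Rh^{-3}\bigr).
\]
If $Z$ is uniform on an interval $[s,t]$ not containing zero, then
\[
\E Z=\frac{s+t}{2},\qquad \E Z^{-2}=\frac1{st},\qquad \E Z^{-3}=\frac{s+t}{2s^2t^2}=(\E Z^{-2})^2\,\E Z .
\]
Multiplying over the independent factors of $h$ shows that the numerator vanishes.

\subsubsection*{Two auxiliary lemmas}
For a set $S$ of features and a box $K$ in the remaining ones, let $f^K(x_S)$ be the average of $f$ over $K$. If no features remain, $f^K=f$. Open and dense sets of boxes refer to the topology given by the endpoints.

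\begin{lemma}\label{lem:average}
Let $j_1,j_2\in S$, not necessarily distinct, and $k_1,k_2\in\{0,1\}$. For $i=1,2$, let $f_i$ be bounded and not a polynomial of degree at most $k_i$ in $x_{j_i}$, where the coefficients may depend on the other features. Then $f_1^K$ and $f_2^K$ both retain these properties for all $K$ in some nonempty open set of boxes.
\end{lemma}
\begin{proof}
There is a product $\varphi_i(x_S)$ of Legendre polynomials on $[0,1]$, of degree greater than $k_i$ in $x_{j_i}$, such that $\tilde f_i=\int f_i\varphi_i\,dx_S$ is not almost everywhere zero. It suffices to find one box on which both $\tilde f_i$ have nonzero integral, since this condition is open.

Choose boxes $K_i$ with $\int_{K_i}\tilde f_i\ne0$. Let $F_i(t)$ be this integral with the first side of $K_i$ replaced by $[0,t]$. Both $F_i$ are nonconstant. We claim that some pair of points is separated by both. Otherwise, take $s,t$ with $F_1(s)\ne F_1(t)$, so that $F_2(s)=F_2(t)$. Every point is separated by $F_1$ from $s$ or from $t$, so $F_2$ is constant, a contradiction.

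Replace the first sides of $K_1$ and $K_2$ by the interval between such a pair. Both integrals remain nonzero. Repeating this for each side makes the boxes equal.
\end{proof}

Write $f[s,t]$ and $f[s,t,u]$ for first and second divided differences. The next proof follows the vertex-addition argument for cofactor rigidity \citep{whiteley1996}.

\begin{lemma}\label{lem:one}
Let $r:[0,1]\to[\epsilon,1-\epsilon]$ be measurable and not almost everywhere constant. Put $P(x)=\int_0^xr$ and $Q(x)=x-P(x)$. Suppose that continuous functions $A,C,G$ satisfy
\begin{equation}\label{eq:chord}
\frac{A[s,t]}{P[s,t]}-\frac{C[s,t]}{Q[s,t]}=G[s,t]\qquad\text{for all }s\ne t .
\end{equation}
Then, up to three additive constants and for some $a_0,a_1,\lambda\in\mathbb R$,
\[
A=a_1P+\tfrac\lambda2P^2,\qquad C=a_0Q-\tfrac\lambda2Q^2,\qquad G=(a_1-a_0)x+\tfrac\lambda2x^2 .
\]
\end{lemma}
\begin{proof}
The graph of $P$ contains four points of which no three are collinear. To see this, take a triangle on the graph. A graph point off its three side lines gives such a quadruple. So do two further graph points on different side lines, together with the two vertices not common to these lines. If neither exists, the graph lies in the union of a line and a point. By continuity it then lies in a line, which is excluded. Let $s_1,\dots,s_4$ be the abscissae of the quadruple.

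The displayed triples solve the linear equation~\eqref{eq:chord}. By subtracting one of them, we can make $G$ vanish at $s_1,s_2,s_3$, make $A$ vanish at $s_1,s_2$, and make $C$ vanish at $s_1$. Then~\eqref{eq:chord} gives $C(s_2)=0$.

Call a point \emph{null} if $A,C,G$ all vanish there. If $s$ is null and $x\ne s$, then~\eqref{eq:chord} says that the slope $\omega=P[s,x]$ is a root of
\[
(1-\omega)A(x)-\omega C(x)-\omega(1-\omega)G(x).
\]
This polynomial in $\omega$ vanishes identically only if $x$ is null. For $x=s_3$ it has degree at most one and two distinct roots, so $s_3$ is null. For $x=s_4$ it then has three distinct roots, so $s_4$ is null. From any other graph point, the chords to the four points have at least three distinct slopes, unless that point is the intersection of two lines through complementary pairs of the four. There are at most three such exceptions. By continuity, every point is null.
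\end{proof}

\subsubsection*{Necessity}
Assume that the model is nodewise unbiased. Write $\nu(R)=\E_R[pm_1]/p_R$ for the observed treated mean. Call a box $K$ in the features other than $x_j$ \emph{$j$-active} if $p^K$ is nonconstant. This is an open condition.

For such a box, apply Lemma~\ref{lem:one} to $r=p^K$, with $A,C,G$ the primitives of $(pm_1)^K$, $((1-p)m_0)^K$ and $\tau^K$. We find that $\tau^K$ is affine, with some slope $\lambda_K$, and that
\begin{equation}\label{eq:nu}
\nu([s,t]\times K)=a_K+\tfrac12\lambda_K\bigl(P_K(s)+P_K(t)\bigr),\qquad P_K(t)=\int_0^tp^K .
\end{equation}
If $d=1$, differentiating the conclusion of Lemma~\ref{lem:one} gives type I. From now on, $d\ge2$.

\paragraph{Step 1: the treatment effect is multi-affine.}
If $\tau$ were not affine in $x_j$, Lemma~\ref{lem:average} would give a $j$-active $K$ with $\tau^K$ not affine. Hence $\tau$ is a polynomial of degree at most one in each feature. In particular, $\tau^K$ is obtained by evaluating $\tau$ at the centre of $K$.

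Suppose that $\tau$ is constant. Then $\Cov_R(p,m_1)=0$ by~\eqref{eq:b}, so $\nu(R)=\E_Rm_1$. By~\eqref{eq:nu}, $m_1^K$ is constant for every $j$-active $K$. Lemma~\ref{lem:average} shows that $m_1$ does not depend on $x_j$, for any $j$. Thus $m_1$ and $m_0$ are constant. From now on, $\tau$ is nonconstant.

\paragraph{Step 2: compatibility of two directions.}
Fix $j\ne l$, write $x=x_j$ and $y=x_l$, and let $K$ be a box in the other $d-2$ features. Put
\[
F_y(x)=\int_0^x\!\!\int_0^yp^K,\qquad \kappa(x)=\partial_y\tau^K .
\]
The function $\kappa$ is affine. We prove the following claim.

\medskip\noindent\emph{Claim. If $p^K$ depends on both $x$ and $y$, and $\tau^K$ is nonconstant, then $\tau^K$ depends on both $x$ and $y$, and $\kappa F_y$ is a polynomial of degree at most two in $x$ for every $y$.}\medskip

Write $y\sim y'$ if $F_y(x)-F_{y'}(x)$ is linear in $x$, and $x\sim x'$ if $F_y(x)-F_y(x')$ is linear in $y$. These are equivalence relations on $[0,1]$ with closed classes. Each has more than one class, because $p^K$ depends on both variables. As $[0,1]$ is connected, each has infinitely many classes.

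Let $\nu(x,x';y,y')$ be the treated mean on the product of $K$ and the rectangle with these endpoints. For $y\not\sim y'$, equation~\eqref{eq:nu} in direction $j$ gives
\begin{equation}\label{eq:first}
\nu(x,x';y,y')=\psi_{y,y'}(x)+\psi_{y,y'}(x')
\end{equation}
for some function $\psi_{y,y'}$, which is constant if $\tau^K$ does not depend on $x$. For $x\not\sim x'$, the same equation in direction $l$ gives
\begin{equation}\label{eq:second}
\nu(x,x';y,y')=a(x,x')+\tfrac12D_y(x,x')+\tfrac12D_{y'}(x,x'),
\end{equation}
where
\[
D_y(x,x')=\kappa\Bigl(\frac{x+x'}2\Bigr)F_y[x,x']
=(\kappa F_y)[x,x']-\frac{\kappa'}2\bigl(F_y(x)+F_y(x')\bigr).
\]

We use the following observation twice. Suppose that a fixed linear combination of values $\nu(x,x';y,y')$, taken over pairs $x\not\sim x'$, vanishes whenever $y\not\sim y'$. Then the same combination $H(y)$ of the $D_y(x,x')$ vanishes for all $y$. Indeed, by~\eqref{eq:second}, $H(y)+H(y')$ has the same value for all $y\not\sim y'$. Comparing any two points with a point from a third class shows that $H$ is constant, and $H(0)=0$.

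Suppose first that $\tau^K$ does not depend on $x$, so that $\kappa$ is a nonzero constant. Apply the observation to the difference between two pairs. It shows that, for each $y$, all chords of $F_y$ between inequivalent points have the same slope. Using a third class again, $F_y$ is linear. Then $p^K$ does not depend on $x$, a contradiction. By symmetry, $\tau^K$ depends on both variables.

Next take $u\not\sim u'$, and take $x,x'$ outside their two classes. By~\eqref{eq:first}, the combination of the pairs $(x,u),(x,u'),(x',u),(x',u')$ with signs $+,-,-,+$ vanishes. The observation gives
\[
(\kappa F_y)[x,u,u']=(\kappa F_y)[x',u,u'] .
\]
By Newton's interpolation formula, $\kappa F_y$ agrees outside the two classes with a polynomial of degree at most two. (This is a restricted form of the divided-difference characterization of quadratics; compare \citealp{aczel1985}.) Repeat the argument with two other classes. The two complements cover $[0,1]$ and share infinitely many points, so the two polynomials coincide. This proves the claim.

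Under the hypotheses of the claim, $F_y(x)$ is therefore a rational function of $x$ for each $y$. By symmetry, it is also a rational function of $y$ for each $x$.

\paragraph{Step 3: nondegeneracy.}
We first show that $\tau$ depends on every feature. It depends on some $x_l$. Given $j\ne l$, Lemma~\ref{lem:average} provides an open set of boxes $K$ for which $p^K$ depends on $x_j$ and $x_l$. Moreover, $\tau^K$ is nonconstant whenever the centre of $K$ avoids the zero set of a certain nonzero polynomial. The claim then shows that $\tau$ depends on $x_j$.

We next show that the $j$-active boxes are dense. Otherwise, an open set of boxes is inactive. Varying their upper endpoints and using inclusion--exclusion, we find a box $K_0$ all of whose sub-boxes are inactive. Thus $p$ does not depend on $x_j$ within $[0,1]\times K_0$.

Write $K_0=I\times K_1$, where $I$ is the side in some direction $l\ne j$. Take $K\subseteq K_1$ with $\tau^K$ nonconstant; such boxes are dense among the sub-boxes of $K_1$. In the notation of Step 2,
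\begin{equation}\label{eq:strip}
F_y(x)-F_{y'}(x)=x\bigl(F_y(1)-F_{y'}(1)\bigr)\qquad\text{for }y,y'\in I .
\end{equation}
Suppose that $p^K$ depends on $x$. Since it does not do so on the strip $[0,1]\times I$, it also depends on $y$. By Step 2, both sides of~\eqref{eq:strip} are rational in $y$, so the identity extends to all $y$. This says that $p^K$ does not depend on $x$, a contradiction.

It follows that $p$ does not depend on $x_j$ within $[0,1]^2\times K_1$. We have enlarged one side of $K_0$ to $[0,1]$. Doing so for every side contradicts $j\in J$, which proves density.

\paragraph{Step 4: identities on lines.}
By Step 3, the hypotheses of the claim hold on an open dense set of boxes $K$. The polynomial property in its conclusion is preserved under limits, so it holds for all $K$. Take differences in $y$ and shrink the box to a point. Lebesgue differentiation at rational $t$, followed by continuity in $t$, shows that for $j\ne l$ and almost every $x_{-j}$,
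\begin{equation}\label{eq:quad}
t\longmapsto\partial_l\tau(t,x_{-j})\int_0^tp(s,x_{-j})\,ds\quad\text{is a polynomial of degree at most two.}
\end{equation}
In particular, $p$ is a rational function on almost every axis-parallel line.

In the same way, the consequence
\[
\nu([0,t]\times K)-\nu([0,1]\times K)=\tfrac12\lambda_K\bigl(P_K(t)-P_K(1)\bigr)
\]
of~\eqref{eq:nu} extends to all boxes $K$, and then to almost every line in direction $j$. On such a line it reads $\int_0^tpm_1=aP(t)+\frac12(\partial_j\tau)P(t)^2$, where $P(t)=\int_0^tp$ and $a$ does not depend on $t$. Differentiating gives $m_1=a+(\partial_j\tau)P$. Hence, in the weak sense,
\begin{equation}\label{eq:grad}
\nabla m_1=p\,\nabla\tau ,
\end{equation}
and $m_1$ has a Lipschitz version.

\paragraph{Step 5: solving the equations.}
Choose a small open box $U$ on which no $\partial_j\tau$ vanishes. In the local coordinates $(\tau,x_2,\dots,x_d)$, equation~\eqref{eq:grad} says that $m_1$ is a Lipschitz function of $\tau$ alone. Its derivative $\Gamma$ satisfies $p=\Gamma(\tau)$ almost everywhere on $U$.

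Apply~\eqref{eq:quad} on a typical line through $U$ in direction $1$, with $\kappa=\partial_2\tau$. On this line $p$ is the derivative of a quadratic divided by $\kappa$. It is affine if $\kappa$ is constant, and a linear combination of $1$ and $\kappa^{-2}$ otherwise. Also, $\tau$ is a nonconstant affine function on the line. After shrinking $U$ around a point of the line, we therefore have
\[
\Gamma(t)=\alpha+\beta t\qquad\text{or}\qquad\Gamma(t)=\alpha+\beta(t-t_0)^{-2},\quad t_0\notin\tau(U).
\]
Both $p$ and the rational function $\Gamma(\tau)$ are rational on almost every axis-parallel line. Their equality thus extends from $U$ to the whole cube, one direction at a time. As $p$ is nonconstant, $\beta\ne0$.

Differentiating~\eqref{eq:quad} three times gives $\partial_l\tau\,\partial_j^2p+3\,\partial_j\partial_l\tau\,\partial_jp=0$ on $U$. Since $\partial_j^2\tau=0$ and $\partial_j\tau\neq0$, this becomes
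\begin{equation}\label{eq:pde}
\Gamma''(\tau)\,\partial_j\tau\,\partial_l\tau+3\,\Gamma'(\tau)\,\partial_j\partial_l\tau=0\qquad(j\ne l).
\end{equation}

If $\Gamma$ is affine, all mixed derivatives of $\tau$ vanish. Then $\tau$ and $p$ are affine and $\tau=\text{const}+\lambda p$. This is type II.

Otherwise, \eqref{eq:pde} says that $\partial_j\partial_l\log|\tau-t_0|=0$ on $U$ for all $j\ne l$. So $\tau-t_0$ is a product of univariate functions on $U$, each affine and nonconstant. This gives the polynomial identity $\tau=t_0+\lambda h$ with $h=\prod_j(x_j-z_j)$ and $\lambda\neq0$. After renaming $\beta$, we have $p=\alpha+\beta h^{-2}$. Boundedness of $p$ forces $z_j\notin[0,1]$. This is type III.

In both cases~\eqref{eq:grad} gives $\nabla m_1=\lambda p\nabla h=\lambda\nabla g$. Together with $m_0=m_1-\tau$, this proves~\eqref{eq:form}. \qed

\subsection{Proofs of Section~\ref{sec:false}}\label{app:false}
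Write $\pi=p_R$ and $\pi_i=p_{R_i}$, so that $\pi=\sum_iw_i\pi_i$. The law of total covariance gives
\[
c_a(R)=\sum_iw_ic_a(R_i)+w_1w_2(\pi_1-\pi_2)(\E_{R_1}m_a-\E_{R_2}m_a).
\]
If the splitting feature is not a confounder, one of the last two factors vanishes, and
\begin{equation}\label{eq:mart}
c_a(R)=\sum_iw_ic_a(R_i),\qquad a=0,1 .
\end{equation}
Also $(v^2)''=2(1-6v)$. Thus $v^2$ is concave on $[\epsilon^*,1-\epsilon^*]$ and strictly convex on $(0,\epsilon^*)$.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
In part 1, $\pi_1=\pi_2=\pi$. Equations~\eqref{eq:b} and~\eqref{eq:mart} give $b(R)=\sum_iw_ib(R_i)$, and Jensen's inequality applies.

In part 2, $p$ and $\tau$ are independent within every box. Hence $c_0=c_1=v\,b$ in every box. By~\eqref{eq:mart} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
v(\pi)^2\,b(R)^2\le\Bigl(\sum_iw_iv(\pi_i)^2\Bigr)\Bigl(\sum_iw_ib(R_i)^2\Bigr).
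\end{equation}
The function $v^2/\rho$ equals $4\pi/27$ for $\pi\le1/3$, equals $v^2$ on $[1/3,2/3]$, and is symmetric about $1/2$. Its linear pieces are tangent to $v^2$, so it is concave. It dominates $v^2$ because $\pi(1-\pi)^2\le4/27$. Therefore $\sum_iw_iv(\pi_i)^2\le v(\pi)^2/\rho(\pi)$, which proves the bound.

For sharpness, let $R=[0,1]^2$ and $m_0=m_1=s(x_1)$, where $s=\pm1$ on the two halves of $[0,1]$. Split along $x_2$, and set $p=\pi_i+\delta v(\pi_i)^2s(x_1)$ on $R_i$, with $\delta>0$ small. Then $b(R_i)=\delta v(\pi_i)$, so~\eqref{eq:cs} is an equality. Choose the weights so that the mean propensity is $\pi$. For $\pi<1/3$, take $\pi_1=1/3$ and $\pi_2\downarrow0$. For $\pi\in[1/3,2/3]$, let $\pi_1,\pi_2\to\pi$. The case $\pi>2/3$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\textbf{Part 1.} By Theorem~\ref{thm:split}, it suffices to show that $\Bias^v\le0$ for a split along an instrument $x_j$. In a separated model, this follows from~\eqref{eq:cs} and the concavity of $v^2$ on $[\epsilon^*,1-\epsilon^*]$.

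If $p$ is additive, $c_a(R)=\sum_{l\ne j}\Cov_R(p_l,m_a)$ is the same in the parent and both children. It is then enough that $f^2$ be convex, where $f(\pi)=c_1/\pi+c_0/(1-\pi)$. With $A=c_1/\pi^2$ and $C=c_0/(1-\pi)^2$,
\begin{equation}\label{eq:secondder}
\tfrac12(f^2)''=3A^2+3C^2+2AC\Bigl(\frac1{v(\pi)}-3\Bigr).
\end{equation}
On $[\epsilon^*,1-\epsilon^*]$ the bracket lies in $[1,3]$, so the expression is nonnegative.

\medskip\noindent\textbf{Part 2.} Let $X_1$ be uniform on $\{1,\dots,4n\}$, and let $X_2$ be independent and uniform on $\{1,2\}$. Put $s(x_1)=(-1)^{x_1}$. Let $\sigma(x_1)=1$ for $x_1\le2n$ and $\sigma(x_1)=-1$ otherwise. Consider
\begin{equation}\label{eq:construction}
p(x_1,i)=\pi_i+\delta_i\,s(x_1),\qquad m_a=\gamma_a\,\sigma(x_1)s(x_1).
\end{equation}
Let $\bar\pi$ and $\bar\delta$ be the averages over $i=1,2$, and define
\[
f(\pi)=\frac{\gamma_1}{\pi}+\frac{\gamma_0}{1-\pi},\qquad b_i=\delta_if(\pi_i),\qquad b_*=\bar\delta f(\bar\pi).
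\]
We choose $\epsilon<\pi_1<\pi_2<\epsilon^*$ and the other parameters so that
\begin{equation}\label{eq:gain}
b_*^2>\tfrac12(b_1^2+b_2^2).
\end{equation}
For a model with $\tau=0$, take $\gamma_0=\gamma_1=1$ and $\delta_i=\delta v(\pi_i)^2$. Then~\eqref{eq:gain} follows from the strict convexity of $v^2$.

For an additive propensity, fix $\bar\pi\in(\epsilon,\epsilon^*)$ and take $\delta_i=\delta$, $\gamma_1=\bar\pi^2$ and $\gamma_0=-(1-\bar\pi)^2$. At $\bar\pi$, formula~\eqref{eq:secondder} gives $12-2/v(\bar\pi)<0$. So~\eqref{eq:gain} holds when $\pi_1,\pi_2$ are close to $\bar\pi$. In both models, A3 holds for small $\delta>0$.

We now follow the greedy population tree, with ties broken arbitrarily. Let $I$ consist of $k$ consecutive values of $x_1$, and let $\sigma_I$ be the mean of $\sigma$ on $I$. The means of $s$ and $\sigma s$ on $I$ are $O(1/k)$. Hence, by~\eqref{eq:b},
\begin{equation}\label{eq:approx}
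\theta(I\times\{i\})=b_i\sigma_I+O(1/k),\qquad\theta(I\times\{1,2\})=b_*\sigma_I+O(1/k),
\end{equation}
with constants independent of $n$.

At the root, the split along $x_2$ has criterion zero. A split along $x_1$ has, uniformly in its position,
\[
\Bias=O(n^{-2}),\qquad\Het=b_*^2\,\frac{\min(w_1,w_2)}{\max(w_1,w_2)}+O(1/n).
\]
For large $n$, the root is therefore split along $x_1$, with $w_1=1/2+O(1/n)$.

In each child, $\sigma$ is constant apart from $O(1)$ values. By~\eqref{eq:approx}, every further split along $x_1$ has criterion $O(1/n)$. The criterion of the split along $x_2$ tends to
\[
\tfrac12\max\Bigl\{\tfrac14(b_1-b_2)^2,\ \bigl(b_*-\tfrac12(b_1+b_2)\bigr)^2\Bigr\},
\]
which is positive by~\eqref{eq:gain}. Both children are thus split along $x_2$, and all later splits are along $x_1$. It follows that $\Imp_2\to b_*^2-\frac12(b_1^2+b_2^2)>0$ as $n\to\infty$. The root and all leaves have zero bias, so~\eqref{eq:telescope} gives $\Imp_1=-\Imp_2$.

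Fix one sufficiently large $n$ and let the sample sizes grow. There are finitely many nodes, splits and trees. By the law of large numbers, with probability tending to one every selected split maximizes the population criterion. The leaf predictions converge to $\tau$, so all validation criteria converge to their population values. The normalized scores therefore converge as stated.

\medskip\noindent\textbf{Part 3.} Use~\eqref{eq:construction} with $\sigma\equiv1$, $\gamma_1=1$, $\gamma_0=-1$, and
\[
(\pi_1,\delta_1)=(\tfrac12,\delta),\qquad(\pi_2,\delta_2)=(\tfrac12-\delta,0),\qquad0<\delta\le\tfrac12-\epsilon .
\]
The root has bias $b_*\ne0$, and its two halves along $x_2$ have biases $b_1=b_2=0$. This split has $\Bias=b_*^2$, whereas by~\eqref{eq:approx} every root split along $x_1$ has criterion $O(1/n)$. For large $n$, we get $\Imp_2=b_*^2$, and $\Imp_1=0$ by~\eqref{eq:telescope}. The passage to samples is the same as in part 2.
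\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
For $a=0,1$,
\begin{align*}
\theta(R)-\E[\tau\mid X\in R,T=a]
&=\E[m_{1-a}\mid X\in R,T=1]-\E[m_{1-a}\mid X\in R,T=0]\\
&=c_{1-a}(R)/v(p_R).
\end{align*}
Hence $\Phi(R)=|R|\,(c_0(R)^2+c_1(R)^2)/v(p_R)$. Consider a split along a feature that is not a confounder. Equation~\eqref{eq:mart}, the Cauchy--Schwarz inequality and the concavity of $v$ give
\[
c_a(R)^2\le\Bigl(\sum_iw_iv(\pi_i)\Bigr)\sum_iw_i\frac{c_a(R_i)^2}{v(\pi_i)}\le v(\pi)\sum_iw_i\frac{c_a(R_i)^2}{v(\pi_i)} .
\]
So the score of this split is not positive.

Now suppose that $p$ and some $m_a$ depend on a common feature. Apply Theorem~\ref{thm:class} to the model with propensity $p$ and both outcome means equal to $m_a$. That model has a confounder and zero treatment effect, so it is not nodewise unbiased. Hence $c_a(R)\ne0$, and $\Phi(R)>0$, for some box $R$. As in~\eqref{eq:fine}, the sum of $\Phi$ over $\mathcal P_n$ tends to zero. One of the splits producing these partitions must therefore have a positive score.
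\end{proof}

\end{document}
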